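# A Short Proof of Constraint Enforcement and Finite-Time Convergence for a Reference Governor Based on Logarithmic Norms

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note gives a short proof of the guarantees of the reference governor of Li, Kolmanovsky and Girard. The system is nonlinear, uniformly contracting on a polyhedral constraint set, and subject to a bounded additive disturbance. From a safe initial condition, the constraints hold at all times. If the state obeys a given ultimate bound and the steady state is a nonconstant affine function of the reference, the suitably tuned governor moves the reference in finite time between any two set-points with enough margin. Its quadratic programming version also needs a condition on the step polytopes. Convergence follows from the invariance of one ball under the linear predictor, without any estimate of the linearization error, and with a margin condition weaker than the original one. Examples show that the nonconstancy and polytope conditions, which the original statements omit, cannot be dropped.**

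***Index Terms*—Reference governors; Logarithmic norms; Finite-time convergence; Quadratic programming**

## I. Introduction

A reference governor (RG) sits between a command and a stabilized plant, and alters the command whenever applying it could lead to a constraint violation. See [2] for a survey.

This note concerns the RG that Li, Kolmanovsky and Girard [1] designed for the system

$$\dot x(t)=f\big(x(t),v(t)\big)+w(t), \tag{1}$$

with state $x\in\mathbb R^n$, reference $v\in\mathbb R^{n_v}$ and unmeasured disturbance $w$, under the constraints

$$x(t)\in X,\qquad v(t)\in V,\qquad t\ge0. \tag{2}$$

We retain the standing assumptions of [1]:

*(A1)* Solutions of (1) exist on $[0,\infty)$ and are unique, for all initial states, piecewise continuous references and admissible disturbances.

*(A2)* $f$ is of class $C^1$.

*(A3)* The admissible disturbances are the measurable signals with values in a compact set $W$ containing $0$.

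*(A4)* Each constant reference $\bar v\in\mathbb R^{n_v}$ has a unique equilibrium $x_v(\bar v)$, which attracts every undisturbed solution.

*(A5)* $X=\{x\mid Mx\le m\}$ and $V$ are closed convex polyhedra. Zero rows of $M$ are discarded.

The RG accepts a change of reference if it passes two tests. The current state must lie in a ball around the current equilibrium, and a tube around a linear prediction must lie in $X$. The main result of [1] is that this RG is always feasible, enforces (2), and, under further assumptions, reaches a constant admissible command in finite time [1, Props. 5 and 6, Cor. 2]. We know of no other proof for this RG.

The outline of the convergence argument is common in RG theory [3]–[5]: the reference settles, the state approaches equilibrium, and a short step toward the command becomes feasible. The work lies in the last claim. In [5], it comes from assuming that the feasible set contains a fixed ball around each admissible equilibrium. In [1], a bound on the nonlinear trajectory is transferred to the linear prediction through the linearization error and a chain of Minkowski sums.

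Our observation is that *for a short step from a set-point with enough margin, the first test implies the second*, because the linear prediction never leaves the ball of the first test. This invariance appears in [1, Eq. (15)], where it serves only to derive the error bound. Certifying a reference by an invariant set is also the principle of Lyapunov-based governors [6], and contraction estimates have recently been used for robust safety margins in [7].

The proof is simpler than that of [1] in three respects:

1) Feasibility of a short step takes one triangle inequality. The error bound plays no part in convergence, and the required margin drops from $2(\Gamma_w+\Lambda_w)w_{\max}$ to $(\Gamma_w+2\Lambda_w)w_{\max}$, in the notation of Section III.

2) The same step proves convergence of the quadratic programming (QP) version. This replaces the analysis of inactive constraints sketched in [1].

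3) One decay estimate controls the prediction both between grid points and beyond the horizon. It replaces [1, Props. 3 and 4, Cor. 1] and gives an explicit horizon.

The error equation and the induction used for constraint enforcement are those of [1]. We prove them in full, adding a first-exit argument because the Jacobian bounds hold only on $X$.

Our convergence statements contain two conditions not written in [1]. The map $x_v$ must be nonconstant, and the polytopes of the QP version must allow steps toward the command. Section VI shows that the original statements are false without such conditions.

## II. Preliminaries

### A. Linearized model and error

Fix norms on $\mathbb R^n$ and $\mathbb R^{n_v}$, and give matrices the induced norms. Let $\mathcal B(b)$ be the closed ball of radius $b$ about $0\in\mathbb R^n$, and put

$$w_{\max}:=\max_{w\in W}\|w\|,\qquad V_0:=\{v\in V\mid x_v(v)\in X\}.$$

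Consider a reference $\bar v\in V_0$, a step $\delta v\in V-\bar v$, an initial state $x_0$ and an admissible $w$. Write

$$\bar x:=x_v(\bar v),\qquad A:=f_x(\bar x,\bar v),\qquad B:=f_v(\bar x,\bar v).$$

The nominal prediction $z$ and the disturbed prediction $y$ solve

$$\dot z=Az+B\,\delta v,\qquad \dot y=Ay+B\,\delta v+w,\qquad z(0)=y(0)=x_0-\bar x. \tag{3}$$

Let $x$ solve (1) from $x_0$ under the constant reference $\bar v+\delta v$. The linearization error is $e:=x-\bar x-y$.

### B. Logarithmic norm

The logarithmic norm of a square matrix $F$ is

$$\mu(F):=\lim_{h\to0^+}\frac{\|I+hF\|-1}{h}.$$

It is convex in $F$, and $|\mu(F)|\le\|F\|$. We need only the following classical estimate [8], [9].

*Proposition 1:* Let $\theta$ be absolutely continuous on $[0,\tau]$. Suppose that, almost everywhere, $\dot\theta=F(t)\theta+\gamma(t)$ with $\mu(F(t))\le-c<0$ and $\|\gamma(t)\|\le cb$. Then

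$$\|\theta(t)\|\le e^{-ct}\|\theta(0)\|+(1-e^{-ct})\,b,\qquad t\in[0,\tau]. \tag{4}$$

*Proof:* For almost every $t$, we have $\theta(t+h)=(I+hF(t))\theta(t)+h\gamma(t)+o(h)$. Taking norms and letting $h\to0^+$ gives $\frac{d}{dt}\|\theta\|\le-c(\|\theta\|-b)$ almost everywhere. Hence $e^{ct}(\|\theta(t)\|-b)$ is nonincreasing. ∎

## III. Error Bound Based on Logarithmic Norms

From here on we also make the contraction assumption of [1]:

*(A6)* For each $\bar v\in V$, numbers $\mu_e,\eta_x,\eta_v$ are given such that

$$\mu\big(f_x(p,\bar v)\big)\le\mu_e,\qquad \|f_x(p,\bar v)-A\|\le\eta_x,\qquad \|f_v(p,v)-B\|\le\eta_v \tag{5}$$

for all $p\in X$ and $v\in V$. Moreover, $\sup_V\mu_e<0$, and $\eta_x,\eta_v$ are bounded on $V$.

For $\bar v\in V_0$, put $c:=-\mu_e$ and $a:=-\mu(A)$, so that $0<c\le a\le\|A\|$. The gains used in [1] are

$$\Lambda_v:=\frac{\|B\|}{a},\qquad \Lambda_w:=\frac1a,\qquad \Gamma_v:=\frac{\eta_x\Lambda_v+\eta_v}{c},\qquad \Gamma_w:=\frac{\eta_x\Lambda_w}{c}. \tag{6}$$

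They are bounded on $V_0$ by *(A6)*, since $\|B\|\le\|f_v(p,v)\|+\eta_v$ for any fixed $(p,v)\in X\times V$. Define the radii

$$\rho(s):=\Lambda_vs+\Lambda_ww_{\max},\qquad \sigma(s):=\Gamma_vs+\Gamma_ww_{\max},\qquad R(s):=\sigma(s)+\Lambda_ww_{\max}. \tag{7}$$

They satisfy

$$a\rho(s)=\|B\|s+w_{\max},\qquad c\,\sigma(s)=\eta_x\rho(s)+\eta_vs. \tag{8}$$

An omitted argument means $s=\|\delta v\|$. The two tests [1, Eqs. (20) and (22)] read

$$\|x_0-\bar x\|\le\rho, \tag{9}$$

$$\bar x+z(t)+\mathcal B(R)\subseteq X\quad\text{for all }t\ge0. \tag{10}$$

*Proposition 2:* Suppose that (9) holds. Then (i) $\|z(t)\|\le\rho$ and $\|y(t)\|\le\rho$ for all $t\ge0$. If (10) also holds, then (ii) $x(t)\in X$ for all $t\ge0$.

*Proof:* Both forcing terms in (3) have norm at most $a\rho$, so (4) gives (i).

For (ii), note that every $p\in X$ satisfies

$$f(p,\bar v+\delta v)=\hat A\,(p-\bar x)+\hat B\,\delta v, \tag{11}$$

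where $\hat A$ is the average of $f_x(\cdot,\bar v)$ over the segment $[\bar x,p]\subseteq X$, and $\hat B$ is the average of $f_v(p,\cdot)$ over $[\bar v,\bar v+\delta v]\subseteq V$. By convexity, these averages inherit the bounds (5).

If $R=0$, then $w=0$ and $\eta_x\rho=\eta_v\|\delta v\|=0$. The curve $\bar x+z$ lies in $X$ by (10) and solves (1) by (i) and (11), so it equals $x$.

Let $R>0$. By (10), $x_0\in X$. If $x$ ever leaves $X$, let $[0,\tau]$ be the largest initial interval on which it stays in $X$. There, (11) gives

$$\dot e=\hat Ae+(\hat A-A)y+(\hat B-B)\,\delta v,\qquad e(0)=0.$$

The forcing has norm at most $c\sigma$, by (i) and (8). Applying (4) to $e$ and to $y-z$, we obtain

$$\|x(\tau)-\bar x-z(\tau)\|\le(1-e^{-c\tau})\sigma+(1-e^{-a\tau})\Lambda_ww_{\max}<R.$$

By (10), $x(\tau)$ is interior to $X$, which contradicts the choice of $\tau$. ∎

## IV. Reference Governor for Nonlinear Systems

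Let $0=t_0<t_1<\cdots$ tend to infinity, and let $v(t)=v_k$ on $[t_k,t_{k+1})$. At time $t_{k+1}$ we use the notation above with $\bar v=v_k$ and $x_0=x(t_{k+1})$. Given a command $r$ and a matrix $S=S^\top\succ0$, the cost of a step is

$$J(\delta v):=\|v_k+\delta v-r(t_{k+1})\|_S^2,\qquad \|u\|_S^2:=u^\top Su.$$

We keep the problem labels of [1].

($\mathcal P2$) Minimize $J$ over $\Sigma_k\cup\{0\}$, where $\Sigma_k$ consists of the steps $\delta v\in V-v_k$ that satisfy (9) and (10). Set $v_{k+1}=v_k+\delta v^*$ for any minimizer $\delta v^*$.

A minimizer exists because the feasible set is closed and nonempty and $J$ is coercive.

## V. QP Implementation and Theoretical Properties

### A. QP implementation

Let $M_i$ be the $i$th row of $M$, and let $H$ have entries $H_i:=\max_{\|p\|\le1}M_ip>0$. Then $p+\mathcal B(b)\subseteq X$ is equivalent to $Mp+bH\le m$.

Choose a grid size $\Delta t>0$, a tightening $\nu>0$, and nonempty bounded polytopes $P_k$. The step is restricted to $\delta v\in\zeta P_k$, where $\zeta\ge0$ is an additional variable. With $\ell_k:=\max_{u\in P_k}\|u\|$, put

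$$s:=\ell_k\zeta\ge\|\delta v\|,\qquad \xi:=\frac{1-e^{-a\Delta t}}{a}\le\Delta t,\qquad L(t):=\|e^{At}Az(0)\|+\|e^{At}B\|\,s.$$

The constraints [1, Eq. (37)], which are linear in $(\delta v,\zeta)$, are

$$M\big(\bar x+z(t)\big)+\big(R(s)+\xi L(t)\big)H\le m-\nu\mathbf 1,\qquad t=0,\Delta t,\dots,T. \tag{12}$$

In [1], the horizon $T=N\Delta t$ is taken sufficiently large. It is enough that

$$e^{-aT}(m-Mx_0)\le a\xi\nu\mathbf 1. \tag{13}$$

This holds for all large $N$ and does not involve the decision variables.

($\mathcal P3$) With $T$ satisfying (13), minimize $J$ subject to $\delta v\in(V-v_k)\cap\zeta P_k$, $\zeta\ge0$ and (12). If this QP is feasible and its minimizer $\delta v^*$ satisfies (9), set $v_{k+1}=v_k+\delta v^*$. Otherwise set $v_{k+1}=v_k$.

*Proposition 3:* If $\|\delta v\|\le s$, then (12) and (13) imply (10).

*Proof:* The velocity $\dot z$ solves $\ddot z=A\dot z$, so $\|\dot z(t)\|\le L(t)$, and (4) gives

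$$\|\dot z(t)\|\le e^{-a(t-t')}L(t'),\qquad t\ge t'\ge0. \tag{14}$$

Integrating from a grid point $t'$ yields $\|z(t)-z(t')\|\le\xi L(t')$ on $[t',t'+\Delta t]$. Thus (12) gives (10) on $[0,T]$.

At $t=0$, (12) implies $\xi L(0)H\le m-Mx_0$. For $t\ge T$, integrate (14) with $t'=0$ over $[T,t]$ to obtain

$$M\big(z(t)-z(T)\big)\le\frac{e^{-aT}}{a}L(0)H\le\frac{e^{-aT}}{a\xi}(m-Mx_0)\le\nu\mathbf 1.$$

Adding (12) at $T$ gives (10) for $t\ge T$. ∎

### B. Theoretical properties

Call $(p,v)\in X\times V$ *safe* if every solution of (1) from $p$, under the constant reference $v$ and an admissible disturbance, stays in $X$.

*Proposition 4:* Assume *(A1)–(A6)*, and let $(x(0),v(0))$ be safe. For any command $r$, both ($\mathcal P2$) and ($\mathcal P3$) return a reference at every sample time, and (2) holds for every admissible disturbance.

*Proof:* Suppose that $(x(t_k),v_k)$ is safe. Taking $w=0$ and letting $t\to\infty$ shows that $v_k\in V_0$, so the next problem is well defined. The pair $(x(t),v_k)$ remains safe for $t\in[t_k,t_{k+1}]$, since admissible disturbances can be concatenated. Hence the zero step, which is always available, preserves safety. Any other accepted step satisfies (9) and (10), by Proposition 3 in the case of ($\mathcal P3$), and so preserves safety by Proposition 2(ii). Induction completes the proof. ∎

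For convergence we use two more assumptions:

*(A7)* Under a constant reference $\bar v\in V_0$, every solution of (1) with an admissible disturbance satisfies $\limsup_{t\to\infty}\|x(t)-\bar x\|\le\Lambda_ww_{\max}$.

*(A8)* The map $x_v$ is affine and not constant.

The first is implied by *(A7)* of [1]. The second gives $\Lambda_v>0$ on $V_0$. Indeed, differentiating $f(x_v(v),v)=0$ yields $B=-AG$, where $G\ne0$ is the linear part of $x_v$, and $A$ is invertible because $\|e^{At}\|\le e^{-at}$.

As in [1], for $\varepsilon,\kappa>0$ let

$$V_1:=\{v\in V\mid x_v(v)+\mathcal B(\varepsilon)\subseteq X\}=\{v\in V\mid Mx_v(v)+\varepsilon H\le m\},$$

$$V_2(\bar v,r):=\big\{v\in V\mid \|v-r\|_S^2\le\max(\|\bar v-r\|_S^2-\kappa,\,0)\big\}.$$

By *(A8)*, $V_1$ is a convex polyhedron. Restricting new references to these sets does not affect the proof of Proposition 4.

Define the finite constants

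$$\varepsilon_0:=\sup_{V_0}\,(\Gamma_w+2\Lambda_w)\,w_{\max},\qquad K:=\sup_{V_0}\,(\Gamma_v+\Lambda_v),$$

and fix $q$ with $\|\cdot\|\le q\|\cdot\|_S$ on $\mathbb R^{n_v}$. By (7),

$$\rho(s)+R(s)\le\varepsilon_0+Ks. \tag{15}$$

We require $\varepsilon>\varepsilon_0$. This follows from the condition $\varepsilon>2\sup_V(\Gamma_w+\Lambda_w)w_{\max}$ imposed in [1].

*Proposition 5:* Assume *(A1)–(A8)* and $\varepsilon>\varepsilon_0$, and let $\kappa>0$ be so small that $\varepsilon_0+Kq\sqrt\kappa\le\varepsilon$. Let $v(0)\in V_1$ and $r\equiv r_s\in V_1$. Include the condition $v_k+\delta v\in V_1\cap V_2(v_k,r_s)$ in $\Sigma_k$. Then, for every initial state and admissible disturbance, ($\mathcal P2$) gives $v(t)=r_s$ for all sufficiently large $t$.

*Proof:* Write $D(v):=\|v-r_s\|_S$. Each jump of $v$ lowers $D^2$ by at least $\kappa$ or ends at $r_s$, and no jump leaves $r_s$. Thus $v$ is eventually equal to some $\bar v\in V_1$. Suppose that $\bar v\ne r_s$.

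Let $d$ be the step from $\bar v$ toward $r_s$ with

$$\|d\|_S=\beta:=\min\big(D(\bar v),\sqrt\kappa\big)>0.$$

Then $\bar v+d\in V_1$ by convexity. Also $\bar v+d\in V_2(\bar v,r_s)$, because its cost $(D(\bar v)-\beta)^2$ is either zero or at most $D(\bar v)^2-\kappa$.

Since $\rho(\|d\|)>\Lambda_ww_{\max}$, *(A7)* shows that $\delta v=d$ satisfies (9) for all large $k$. Proposition 2(i) and (15) then give

$$\bar x+z(t)+\mathcal B(R)\subseteq\bar x+\mathcal B(\rho+R)\subseteq\bar x+\mathcal B(\varepsilon)\subseteq X, \tag{16}$$

which is (10). So $d\in\Sigma_k$. It costs less than the zero step, and therefore $v$ jumps again, a contradiction. ∎

The inclusion (16) takes the place of [1, Eqs. (44)–(47)]. It also avoids a gap there: Eq. (46) applies the error bound to two responses driven by different references, which that bound does not cover.

For the QP version, the polytopes must allow motion toward the command:

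*(A9)* There is a constant $\chi$ such that, for every $k$, the vector $g_k:=r(t_{k+1})-v_k$ lies in $\zeta P_k$ for some $\zeta\ge0$ with $\ell_k\zeta\le\chi\|g_k\|$.

This holds for any fixed polytope with $0$ in its interior. When $S$ is diagonal, it also holds for the boxes $P_k=\{u\mid |u_i|\le|(Sg_k)_i|\text{ for all }i\}$ suggested in [1, Eq. (38)]: take $\zeta=1/\min_iS_{ii}$.

*Corollary 1:* Assume *(A1)–(A9)* and $\varepsilon>\varepsilon_0$, and let $\kappa>0$ be so small that $\varepsilon_1:=\varepsilon_0+K\chi q\sqrt\kappa<\varepsilon$. Let $v(0)\in V_1$ and $r\equiv r_s\in V_1$. In ($\mathcal P3$), add the QP constraint $v_k+\delta v\in V_1$ and the acceptance test $v_k+\delta v^*\in V_2(v_k,r_s)$. If $\Delta t$ and $\nu$ are sufficiently small, the conclusion of Proposition 5 holds for ($\mathcal P3$).

*Proof:* All $v_k$ lie in the compact set $\{v\in V_1\mid D(v)\le D(v(0))\}$. Let $\alpha$ bound $\|A\|$ there, and take $\Delta t$ and $\nu$ so small that

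$$(\varepsilon_1+2\alpha\varepsilon\Delta t)H+\nu\mathbf 1\le\varepsilon H. \tag{17}$$

As before, $v$ is eventually equal to some $\bar v\in V_1$. Suppose that $\bar v\ne r_s$, and take the same $d$ and $\beta$. Scaling *(A9)* gives $d\in\zeta P_k$ with $\|d\|\le s\le\chi\|d\|$. For large $k$, $d$ satisfies (9), so Proposition 2(i), (15) and (8) give

$$\|z(t)\|+R(s)\le\varepsilon_1,\qquad L(t)\le L(0)\le(\|A\|+a)\rho(s)\le2\alpha\varepsilon.$$

Together with (17) and $M\bar x+\varepsilon H\le m$, these bounds imply (12). Thus $d$ is feasible for the QP.

The minimizer therefore satisfies $D(\bar v+\delta v^*)\le D(\bar v)-\beta$. It passes the $V_2$ test, and $\|\delta v^*\|_S\ge\beta$ by the triangle inequality. Since $\beta$ does not depend on $k$, *(A7)* shows that $\delta v^*$ also passes (9) for large $k$. So $v$ jumps again, a contradiction. ∎

## VI. Examples

The following examples show the role of the hypotheses. All use the Euclidean norm, $\mu_e=-1$ and $\eta_v=0$, with $\eta_x=0$ unless stated otherwise.

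### A. The margin cannot be lowered

Let $\dot x=-x+v+w$, $X=V=[-1,1]$ and $W=[-w_{\max},w_{\max}]$. Any constant $\eta_x=\eta\ge0$ satisfies *(A6)* and gives $\varepsilon_0=(2+\eta)w_{\max}$. Choose

$$0<w_{\max}\le\varepsilon<\varepsilon_0\le1,\qquad v(0)=1-\varepsilon,\qquad x(0)=v(0)+w_{\max},\qquad r_s=0.$$

Then *(A1)–(A8)* hold, the initial pair is safe, and $v(0),r_s\in V_1$. Under $w\equiv w_{\max}$, the state stays at $x(0)$ while the reference is held. At prediction time zero, (10) requires $x(0)+(1+\eta)w_{\max}\le1$, that is, $\varepsilon\ge\varepsilon_0$. Hence the reference never moves.

### B. A constant steady-state map

Let $\dot x=-x$, $X=V=[-1,1]$, $W=\{0\}$, $\varepsilon=x(0)=1/2$, $v(0)=0$ and $r_s=1$. All stated hypotheses of [1, Prop. 6] hold. However, $\rho\equiv0$, so (9) requires $x(t_{k+1})=0$, which never occurs. The reference stays at $0$. Thus the words "not constant" cannot be removed from *(A8)*.

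### C. A polytope that blocks the command

In $\mathbb R^2$, let $\dot x=-x+v$, $W=\{0\}$, $X=[-5,5]^2$, $V=\{v\mid[1\ \ 2]\,v\ge0\}$ and $\varepsilon=1$. Take

$$S=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad x(0)=v(0)=\begin{bmatrix}2\\-1\end{bmatrix},\qquad r_s=0.$$

Then *(A1)–(A8)* hold and $v(0),r_s\in V_1$. Since $S(v(0)-r_s)=(3,0)^\top$, the box of [1, Eq. (38)] allows only steps $(\lambda,0)^\top$. The constraint $v\in V$ forces $\lambda\ge0$, and the cost changes by $6\lambda+2\lambda^2\ge0$. The reference never moves, whatever $\kappa$, $\Delta t$ and $\nu$ are. Thus [1, Cor. 2] needs a condition such as *(A9)*.

## VII. Conclusion

The ball that the RG of [1] uses to test the current state also contains the entire linear prediction. Short steps from set-points with enough margin therefore pass the tube test as soon as they pass the first test. This gives finite-time convergence under *(A1)–(A8)*, and for the QP version under *(A9)* as well, once the tuning parameters are small enough. The linearization error is needed only for constraint enforcement.
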